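# On the Identifiability of Tensor Ranks via Reduction to Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The ranks of a probabilistic tensor factorization can sometimes be read from the mean and covariances of its entries. Da Silva, Klami, Mesquita and Urteaga state that this is possible for the PARAFAC/CP, Tensor Train and Tensor Ring models, and impossible for the Tucker model. This paper gives a short proof of that classification. Replacing all but two factors by their means turns each of the first three models into a matrix factorization, whose inner dimension is the rank that the two factors share. A single ratio of moments therefore returns every rank. For the Tucker model, one quadratic form gives all second moments and shows where the ranks are lost. The argument also corrects two of the published estimators. In an appendix we determine exactly which Tucker ranks the moments fail to distinguish.

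## 1 INTRODUCTION

A tensor factorization describes multi-way data by small factors joined through latent indices. Standard examples are **PARAFAC/CP** (Hitchcock, 1927), **Tucker** (Tucker, 1966), **Tensor Train** (TT; Oseledets, 2011) and **Tensor Ring** (TR; Zhao et al., 2016). The ranges of the latent indices are the **ranks**, and they usually have to be chosen before the model is fitted.

For matrices, da Silva et al. (2023) expressed the rank through the first two moments of the prior predictive distribution. Da Silva, Klami, Mesquita and Urteaga (2025), henceforth DKMU, took this approach to tensors. Their main result is that these moments identify the ranks of CP, TT and TR (their Theorems 4.3, 4.6, A.7 and A.11), but not those of Tucker (their Theorems 3.4 and A.3).

Their argument is the only one we know of. It counts the powers of each rank in a double sum over latent indices, and then solves a different system for each model. TT requires three-mode interactions and separate boundary cases. TR requires a circulant system, inverted by the discrete Fourier transform. Tucker requires elimination in a log-linear system. Related expansions of second moments over a whole network appear in the study of random tensor networks (Hayden et al., 2016; Jiang et al., 2024).

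We ask *how much of a model has to be examined in order to find one of its ranks*. For CP, TT and TR, two factors are enough. The others can be averaged out, and their contribution never has to be evaluated.

The averaging step is a form of the pick–freeze identity of sensitivity analysis (Sobol', 1993; Gamboa et al., 2016). The matrix calculation that remains is that of da Silva et al. (2023, Section 4). We prove both in full. What we add is the observation that the first reduces all three models to the second.

The contributions are as follows.

1. We prove identifiability for CP, TT and TR by one argument and one formula, with no exponent counting, boundary cases or linear system.
2. We prove non-identifiability for Tucker, both with and without DKMU's assumption that entries sharing no index are uncorrelated.
3. We correct two formulas that are false as printed. DKMU's interior TT estimator equals $r_p/r_{p-1}$ rather than $r_p$. Their TR statistic equals $r_p$ rather than $r_pr_{p-1}/r_{p+1}$. Their identifiability conclusions remain true.
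4. We find the exact extent of the Tucker theorem. The stronger claim that prior predictive moments *never* determine Tucker ranks is false.

The proof of the classification is complete in Sections 2–4 and does not use the appendix.

## 2 A COMMON FRAMEWORK FOR RANK IDENTIFIABILITY

**Notation.** Write $[n]=\{1,\dots,n\}$. The observed tensor $Y$ has $M\ge2$ modes, each of size at least two, and is indexed by $\mathbf i=(i_1,\dots,i_M)$. The latent multi-index is $\mathbf k=(k_1,\dots,k_R)$, with $k_e\in[r_e]$. Its restriction to $L\subseteq[R]$ is $\mathbf k_L$.

**Definition 2.1 (The Probabilistic Model).** A *network model* assigns a set $L_p\subseteq[R]$ to each mode $p$ and has rate

$$
\eta_{\mathbf i}=\sum_{\mathbf k}\prod_{p=1}^M\theta^{(p)}_{i_p,\mathbf k_{L_p}}. \tag{1}
$$

The Tucker model has one further factor, introduced in Section 3. All factor entries are independent. Those of $\theta^{(p)}$ are identically distributed, with mean $\mu_p\neq0$ and variance $0<\sigma_p^2<\infty$. Given $\eta$, the observations $Y_{\mathbf i}$ are independent, with mean $\eta_{\mathbf i}$ and variance $\phi(\eta_{\mathbf i})$.

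DKMU also need nonzero means and variances, since they take logarithms of $\mu_p^2$ and $\sigma_p^2$.

**Definition 2.2 (Moments and Pure Interaction Terms).** The *moments* of a model are

$$
m=\mathbb E[\eta_{\mathbf i}]=\mathbb E[Y_{\mathbf i}],\qquad
C_S=\operatorname{Cov}(\eta_{\mathbf i},\eta_{\mathbf j}),\quad\text{where } S=\{p:i_p=j_p\}.
$$

By symmetry, $C_S$ depends only on $S$. The *pure interaction terms* $v_S$ are defined by $C_S=\sum_{T\subseteq S}v_T$. We drop braces in subscripts, so that when $C_\emptyset=0$,

$$
v_p=C_p,\qquad v_{p,q}=C_{p,q}-C_p-C_q .
$$

The ranks are *identifiable* if any two choices of ranks and priors with the same moments have the same ranks.

**Relation to the observations.** For $S\ne[M]$, conditional independence gives $C_S=\operatorname{Cov}(Y_{\mathbf i},Y_{\mathbf j})$. On the diagonal, $\operatorname{Var}(Y_{\mathbf i})=C_{[M]}+\mathbb E[\phi(\eta_{\mathbf i})]$.

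Our rank formula uses only $|S|\le2$, so for $M\ge3$ it does not involve $\phi$. For $M=2$ the noise term must be subtracted first, as in da Silva et al. (2023). If $\phi$ is a polynomial of degree at most two, as for Gaussian or Poisson data, models with equal moments also have equal $\operatorname{Var}(Y_{\mathbf i})$.

**Theorem 2.3 (Classification of the Four Models).** *For distinct modes $p,q$, put*

$$
\rho_{p,q}=\frac{m^2\,v_{p,q}}{v_p\,v_q}.
$$

1. *For every $M\ge2$, the Tucker ranks are not identifiable.*
2. *The CP rank is identifiable, with $r=\rho_{p,q}$ for any $p\neq q$.*
3. *The TT ranks are identifiable, with $r_p=\rho_{p,p+1}$ for $1\le p<M$.*
4. *For $M\ge3$, the TR ranks are identifiable, with $r_p=\rho_{p,p+1}$ for all $p$ modulo $M$.*

Section 3 proves the first part, and Section 4 proves the other three together.

## 3 THE NEGATIVE CASE: THE TUCKER MODEL

### 3.1 The Model and Its Moments

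**Definition 3.1 (The Tucker Model).** For positive integers $\mathbf r=(r_1,\dots,r_M)$, the rate is

$$
\eta_{\mathbf i}=\sum_{\mathbf k}G_{\mathbf k}\prod_{p=1}^M\theta^{(p)}_{i_p,k_p}.
$$

The core $G$ is independent of the factors. Its entries are i.i.d., with mean $\mu_G\ne0$ and finite variance $\sigma_G^2\ge0$.

We use the parameters

$$
m=\mu_G\prod_p r_p\mu_p,\qquad
g=\frac{\sigma_G^2}{\mu_G^2\prod_p r_p},\qquad
c_p=\frac{\sigma_p^2}{r_p\mu_p^2}.
$$

Whatever the ranks, these take arbitrary values $m\ne0$, $g\ge0$ and $c_p>0$. Indeed, set $\mu_p=1$ and solve for $\mu_G$, $\sigma_G$ and $\sigma_p$.

**Lemma 3.2 (Tucker Moments).** *We have*

$$
C_\emptyset=m^2g,\qquad
v_S=m^2\Big(1+g\prod_{p\in S}r_p\Big)\prod_{p\in S}c_p\quad(S\neq\emptyset). \tag{2}
$$

*Proof.* View $G$ as a vector. The rate is its inner product with the Kronecker product of the independent rows $\theta^{(p)}_{i_p}$. Writing $\delta_p$ for the indicator of $i_p=j_p$, we get

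$$
\mathbb E[\eta_{\mathbf i}\eta_{\mathbf j}\mid G]=G^\top(K_1\otimes\dots\otimes K_M)\,G,
\qquad K_p=\mu_p^2\mathbf 1\mathbf 1^\top+\delta_p\sigma_p^2I. \tag{3}
$$

Since $\mathbb E[GG^\top]=\mu_G^2\mathbf 1\mathbf 1^\top+\sigma_G^2I$,

$$
\begin{aligned}
m^2+C_S&=\mu_G^2\prod_p\mathbf 1^\top K_p\mathbf 1+\sigma_G^2\prod_p\operatorname{tr}K_p\\
&=m^2\prod_{p\in S}(1+c_p)+m^2g\prod_{p\in S}(1+r_pc_p).
\end{aligned}
$$

Expanding the two products gives (2). ∎

### 3.2 Identifiability Analysis

DKMU assume $C_\emptyset=0$ in their Definition 2.2. By (2) this forces a constant core, so we also treat the model without that assumption.

**Theorem 3.3 (Tucker Ranks Are Not Identifiable).**

*(a) If a Tucker model has $C_\emptyset=0$, then every rank vector reproduces its moments, for suitable priors.*

*(b) For any core variance and any $r,r'\ge1$, the moments of a model with ranks $(r,1,\dots,1)$ are reproduced with ranks $(r',1,\dots,1)$.*

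*Proof.* In (a) we have $g=0$, and the ranks disappear from (2). Change them while keeping $m$, $g$ and every $c_p$ fixed.

In (b), $r$ and $c_1$ enter (2) only through $(1+gr)c_1$. Replace them by $r'$ and $c_1(1+gr)/(1+gr')$. ∎

This proves the first part of Theorem 2.3.

**Remark 3.4 (Arbitrary Observation Models).** Take $G\equiv1$ and give the entries of $\theta^{(p)}$ the $\mathrm{Gamma}(1/r_p,1)$ law. Then $\eta_{\mathbf i}=\prod_p\sum_k\theta^{(p)}_{i_p,k}$, and the row sums are independent standard exponentials. The entire law of $Y$ is then the same for all ranks, whatever the observation model.

**Remark 3.5 (The Log-Linear System).** DKMU's Theorem A.3 also asserts that the rank columns of a certain exponent matrix lie in the span of its other columns. This is immediate. The monomials defining that matrix contain $r_p$, $\mu_p$ and $\sigma_p$ only through $r_p^2\mu_p^2$ and $r_p\sigma_p^2$. Hence the column of $\log r_p$ is twice that of $\log\mu_p^2$ plus that of $\log\sigma_p^2$.

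We did not argue this way, because the printed monomials containing $\sigma_G^2$ have $r_q^2\mu_q^2$ where the trace in Lemma 3.2 gives $r_q\mu_q^2$.

## 4 THE POSITIVE CASES: ONE CLOSED-FORM EXPRESSION FOR ALL RANKS

### 4.1 The Models and Their Moments

**Definition 4.1 (The CP, TT and TR Models).** These are the following cases of (1).

| Model | Ranks | Latent indices of factor $p$ |
|---|---|---|
| PARAFAC/CP | $r_1=r$ | $L_p=\{1\}$ |
| Tensor Train | $r_1,\dots,r_{M-1}$ | $L_p=\{p-1,p\}\cap[M-1]$ |
| Tensor Ring | $r_1,\dots,r_M$ | $L_p=\{p-1,p\}$ modulo $M$ |

**Lemma 4.2 (Averaging Out a Mode).** *If $s\notin S$, then replacing every entry of $\theta^{(s)}$ by $\mu_s$ changes neither $m$ nor $C_S$.*

*Proof.* The rate $\eta_{\mathbf i}$ depends on $\theta^{(s)}$ only through slice $i_s$, and is linear in that slice. The same holds for $\eta_{\mathbf j}$ and slice $j_s\neq i_s$. These two slices are independent of each other and of all other factors. Integrating them out of $\eta_{\mathbf i}$ or $\eta_{\mathbf i}\eta_{\mathbf j}$ therefore replaces them by their means. ∎

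### 4.2 Identifiability Analysis

**Theorem 4.3 (Closed Form for a Shared Rank).** *In every network model and for all $p\ne q$, the terms $v_p,v_q,v_{p,q}$ are positive and*

$$
\rho_{p,q}=\prod_{e\in L_p\cap L_q}r_e .
$$

*Proof.* Call the right-hand side $d$. The ratio $\rho_{p,q}$ involves only $m$ and the $C_S$ with $S\subseteq\{p,q\}$. By Lemma 4.2, we may replace every factor other than $p$ and $q$ by its mean. The rate then becomes a matrix product,

$$
\eta_{\mathbf i}=\sum_{\ell=1}^{d}A_{i_p,\ell}\,B_{i_q,\ell}.
$$

Here $\ell$ lists the values of the shared indices $\mathbf k_{L_p\cap L_q}$. The matrices $A$ and $B$ are $\theta^{(p)}$ and $\theta^{(q)}$, each summed over its own remaining latent indices. The other means, and the indices carried by neither factor, contribute a nonzero constant, which we absorb into $A$.

Distinct entries of $A$ come from disjoint blocks of equal size in $\theta^{(p)}$. They are therefore i.i.d., with some mean $a\ne0$ and variance $\alpha>0$. Likewise, $B$ has i.i.d. entries with mean $b\neq0$ and variance $\beta>0$, and it is independent of $A$.

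Terms with different $\ell$ are independent, so their means and covariances add. Thus $C_\emptyset=0$ and

$$
m=d\,ab,\qquad C_p=d\,\alpha b^2,\qquad C_q=d\,a^2\beta,\qquad
C_{p,q}=d\big[(a^2+\alpha)(b^2+\beta)-a^2b^2\big].
$$

Hence $v_{p,q}=d\,\alpha\beta$, and

$$
\rho_{p,q}=\frac{(d\,ab)^2\cdot d\,\alpha\beta}{d\,\alpha b^2\cdot d\,a^2\beta}=d. \qquad ∎
$$

*Proof of Theorem 2.3, parts 2–4.* In CP, any two factors share the only latent index. In TT, and in TR with $M\ge3$, factors $p$ and $p+1$ share exactly the index $k_p$. Apply Theorem 4.3. ∎

## 5 DISCUSSION

CP, TT and TR are identifiable for the same reason: seen from two modes, each is a matrix factorization. The shape of the rest of the network plays no part.

DKMU suggest general tensor networks as a next step. Theorem 4.3 recovers every bond dimension of a network on any simple graph, provided that each factor carries its own observed mode.

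The Tucker core carries no observed mode. Any two entries share all of it, so Lemma 4.2 cannot remove it. Appendix A.2 describes exactly what the prior predictive moments then reveal. Appendix A.3 treats a single observed tensor, for which the core is drawn only once.

Our results concern exact moments under independent priors. We do not study the finite-sample behavior of the resulting estimators.

## A FURTHER THEORETICAL DETAILS

### A.1 Comparison with the published TT and TR estimators

**Boundary TT ranks.** Non-adjacent TT factors share no index, so their ratio $\rho$ equals one. The boundary formulas in DKMU's Theorem A.7 follow, for $M\ge3$ and $M\ge4$ respectively, which is where they are defined:

$$
\frac{v_{1,2}\,v_3}{v_2\,v_{1,3}}=\frac{\rho_{1,2}}{\rho_{1,3}}=r_1,
\qquad
\frac{v_{M-1,M}\,v_{M-3}}{v_M\,v_{M-3,M-1}}=\frac{\rho_{M-1,M}}{\rho_{M-3,M-1}}=r_{M-1}.
$$

**Interior TT ranks.** Let $1<p<M-1$. Averaging out factor $p+1$ splits the rate into a product of two independent parts, built from factors $1,\dots,p$ and from factors $p+2,\dots,M$. Second moments factor accordingly. For every $T\subseteq[p]$ we therefore have

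$$
m^2+C_{T\cup\{p+2\}}=(1+\lambda)(m^2+C_T),\qquad \lambda=v_{p+2}/m^2>0 .
$$

For nonempty $S\subseteq[p]$, inclusion–exclusion gives

$$
v_{S\cup\{p+2\}}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\lambda\,(m^2+C_T)=\lambda v_S .
$$

The expression in DKMU's Theorem 4.6 is thus

$$
\frac{v_{p,p+1}\,v_{p-1,p+2}}{v_{p+1}\,v_{p-1,p,p+2}}
=\frac{v_{p,p+1}\,v_{p-1}}{v_{p+1}\,v_{p-1,p}}
=\frac{\rho_{p,p+1}}{\rho_{p-1,p}}=\frac{r_p}{r_{p-1}} .
$$

For example, it returns $1$ whenever all ranks are equal.

**TR ranks.** DKMU's statistic $\xi_p$ is $\rho_{p,p+1}$, which equals $r_p$. The value $r_pr_{p-1}/r_{p+1}$ in their Proposition A.10 is correct only when $r_{p-1}=r_{p+1}$. The circulant inversion should be omitted from their estimator.

### A.2 Exact extent of Tucker non-identifiability

Recovering three numbers from their pairwise products, as below, is a standard device of latent class analysis (Pepe and Janes, 2007; see also Allman et al., 2009).

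**Proposition A.1 (Indistinguishable Tucker Ranks).** *Fix a Tucker model with ranks $\mathbf r$, and let $\mathbf r'$ be any rank vector. With $g=C_\emptyset/m^2$, put*

$$
t_p=\frac{r_p-1}{1+gr_p},\qquad t'_p=\frac{r'_p-1}{1+gr'_p}.
$$

*Some model with ranks $\mathbf r'$ has the same moments if and only if*

$$
g\,t_pt_q=g\,t'_pt'_q\qquad\text{for all }p\ne q. \tag{4}
$$

*If $g>0$ and at least three entries of $\mathbf r$ exceed one, this forces $\mathbf r'=\mathbf r$.*

*Proof.* Matching $m$ and $C_\emptyset$ fixes $g$. Each $v_p$ can then be matched by exactly one choice of $c'_p$. It remains to match the ratios

$$
h_S=\frac{(m^2+C_\emptyset)^{|S|-1}\,v_S}{\prod_{p\in S}v_p}
=\frac{(1+g)^{|S|-1}\big(1+g\prod_{p\in S}r_p\big)}{\prod_{p\in S}(1+gr_p)}\qquad(S\neq\emptyset).
$$

For pairs, $h_{p,q}=1+g\,t_pt_q$, so (4) is necessary. Conversely, assume (4). If $g=0$, every $h_S$ equals one, so suppose $g>0$.

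Suppose first that at least three entries of $\mathbf r$ exceed one. For each $p$, choose two other modes $q,s$ with $t_qt_s>0$. Then

$$
t_p=\sqrt{\frac{(t_pt_q)(t_pt_s)}{t_qt_s}},\qquad r_p=\frac{1+t_p}{1-gt_p}.
$$

By (4), the same formulas give $t'_p$ and $r'_p$. Hence $\mathbf r'=\mathbf r$.

Otherwise, at most one of the products $t_pt_q$ with $p<q$ is nonzero. By (4), both $\mathbf r$ and $\mathbf r'$ then have at most two entries above one. Deleting a mode of rank one from a set $S$ with $|S|\ge2$ does not change $h_S$, and $h_S=1$ for singletons. For both rank vectors, therefore, $h_S=\prod_{\{p,q\}\subseteq S}h_{p,q}$. These products agree by (4). ∎

### A.3 The Tucker model with a single draw of the core

The recovery in Proposition A.1 uses moments averaged over the prior of $G$. One observed tensor contains only one draw of $G$, so averages over its entries estimate the moments *given* $G$. These conditional moments lose the ranks even when the core is random and all ranks exceed one. The proof uses the classical eigenspace decomposition of balanced analysis of variance (Searle and Henderson, 1979).

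**Proposition A.2 (Conditional Moments Do Not Identify the Ranks).** *Take two Tucker models whose rank vectors $\mathbf r,\mathbf r'$ have all entries at least two. Suppose that both core priors have everywhere positive densities, and that*

$$
\sigma'_p=\sigma_p,\qquad \sqrt{r'_p}\,\mu'_p=\sqrt{r_p}\,\mu_p\qquad\text{for all }p.
$$

*Then the laws of the conditional first and second moments of $\eta$ given $G$ have the same null sets in the two models. In particular, a measurable function of these moments that returns $\mathbf r$ almost surely in the first model also returns $\mathbf r$ almost surely in the second.*

*Proof.* Put $u_p=\mathbf 1/\sqrt{r_p}$ and $\nu_p=\sqrt{r_p}\,\mu_p$, so that $K_p=\nu_p^2u_pu_p^\top+\delta_p\sigma_p^2I$.

For $U\subseteq[M]$, let $H_U$ be the tensor product whose $p$-th factor is $u_p^\perp$ if $p\in U$ and $\mathbb Ru_p$ otherwise. These spaces decompose the space of cores orthogonally, and $\bigotimes_pK_p$ acts on each as a scalar. Let $z_\emptyset=\langle G,\bigotimes_pu_p\rangle$. For $U\ne\emptyset$, let $z_U$ be the length of the projection of $G$ onto $H_U$. Then $\mathbb E[\eta_{\mathbf i}\mid G]=z_\emptyset\prod_p\nu_p$, and (3) gives

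$$
\mathbb E[\eta_{\mathbf i}\eta_{\mathbf j}\mid G]=\sum_{U\subseteq[M]}z_U^2\prod_{p\in U}\delta_p\sigma_p^2\prod_{p\notin U}(\nu_p^2+\delta_p\sigma_p^2).
$$

The conditional moments are thus the same function of $z=(z_U)$ in both models.

Every $H_U$ is nonzero, because all ranks are at least two. Since $G$ has an everywhere positive density, polar coordinates in each $H_U$ with $U\neq\emptyset$ show that the law of $z$ has the same null sets as Lebesgue measure on $\mathbb R\times(0,\infty)^{2^M-1}$. This holds in both models, which proves the claim. ∎
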